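# Delay Sensitive Hierarchical Federated Learning of Homogeneous ReLU Networks: Θ(log log T) Global Rounds Once the Data Are Fitted

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of global rounds needed to train a neural network by hierarchical federated learning (HFL) is studied when groups of clients hold different data and experience random delays. In each round, every group runs SGD with a constant learning rate for a wall-clock *sync time*, and a global server averages the resulting models. We consider the cross-entropy loss and homogeneous semialgebraic networks, which include bias-free ReLU networks of any depth. Training starts from a model that already classifies the training data with a sufficiently large margin.

First, it is shown that the sync time may grow doubly exponentially. With high probability, $O(\log\log T)$ global rounds in a training time $T$ bring the loss down to $O(T^{-1+\epsilon})$ and nearly preserve the normalized margin. After scaling, all but a bounded number of the global models are $\epsilon$-close to a Karush–Kuhn–Tucker (KKT) point of the maximum-margin problem of the *pooled* data. With slightly more rounds, every limit direction is exactly a KKT direction. The constants depend on the network and the data and are not explicit. Next, it is shown that no schedule of sync times improves this order in the worst case. On a ReLU network with one hidden unit, a schedule with $o(\log\log T)$ rounds permanently loses a training sample, and a fixed sync time needs $\Omega(T)$ rounds to avoid this.

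## I. Introduction

In federated learning (FL), clients train a common model on their own data and a server periodically averages their models [2]. Hierarchical FL (HFL) places local parameter servers (LPSs) between the clients and the global parameter server (GPS), so that most communication stays inside a group [3]. Ali and Arafa [1] proposed a delay sensitive version in which every group trains for a wall-clock sync time $S$ before reporting to the GPS. The number of local iterations is then random and differs across groups.

**Challenges and Related Work.** The central design question in [1] is how large $S$ can be. The nonconvex bound proved there contains the square of the learning rate times the number of local iterations, and does not determine the best $S$. Ali and Arafa also report experiments in which a gradually increasing $S$ beats a fixed one. They suggest that frequent early synchronization steers the groups toward the global solution, and leave this for future investigation. Increasing communication intervals have been analyzed for strongly convex and Polyak–Łojasiewicz objectives [4], [5]. Those analyses do not cover networks trained with cross-entropy, whose weights diverge once the data are fitted.

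In that regime the classifier is determined by the direction of the weights. Centralized gradient descent selects the maximum-margin direction for linear models [6]. Lyu and Li [7] proved that its limit directions on homogeneous networks are KKT directions of the maximum-margin problem. Their result covers gradient flow, and gradient descent on smooth networks. Schechtman and Schreuder [8] treated constant-step SGD on nonsmooth networks, on the event that the normalized margin stays bounded away from zero.

The federated counterparts that we know of concern linear models. Zhu, Vardhan and Mazumdar [9] proved that local gradient descent with a fixed number of local steps reaches the centralized maximum-margin direction. Crawshaw, Woodworth and Liu [10] proved that the logistic loss tends to zero for every fixed learning rate and number of local steps. Training a linear classifier to convergence on part of the data has been related to projection onto a convex set, in [9] and, for continual learning with regularization schedules, by Evron et al. [11]. For a ReLU network these sets are not convex, and the average of two good models can be a bad one.

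**Contributions.** We address the following question:

> *How rarely can the groups synchronize if a deep ReLU network is to keep the margin-maximizing behavior of centralized training?*

Our results concern plain model averaging, started from a model that fits the data with a large margin. The groups' data need not be similar in any other sense.

- We prove that HFL on homogeneous semialgebraic networks has the KKT property of centralized training (Theorem 1). The learning rate is any constant, and the i.i.d. delays only need a finite mean. To our knowledge, such a result was not available for federated training of these networks even with a fixed number of local steps.
- We show that a round beginning at time $W$ may last until time $W^{1+\eta}$, where $\eta>0$ depends on the problem and the target accuracy. Thus $O(\log\log T)$ rounds give approximate KKT points, and any larger order of rounds gives exact ones in the limit (Corollary 1).
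- We prove a matching worst-case lower bound over all schedules (Theorem 2). One overly long round can switch a ReLU off forever on one group's data. On these instances the best schedule uses $\Theta(\log\log T)$ rounds, whereas a fixed sync time needs $\Omega(T)$. For plain averaging, this establishes the advantage of a growing sync time suggested in [1].

The main difficulty is that the distance traveled in a round is not a tunable step size. It depends on how far the averaged model has fallen behind on some sample. Averaging can increase this lag, which then lengthens the next move. Lemma 2 rules out this feedback with a tilted distance function that local training essentially cannot increase. The function is convex, so averaging cannot increase it either. It plays the role of Fejér monotonicity in the convex theory. The subsequent passage to a differential inclusion follows the approach of [12], [13] and, for non-vanishing steps, [14]. That approach was applied to centralized margins in [8].

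**Notation and Organization.** $\|\cdot\|$ is the Euclidean norm, $\mathrm{dist}$ is the associated distance to a set, $[r]_+=\max\{r,0\}$, and logarithms are natural. Section II describes the system, Section III states the results, and Section IV concludes. Proofs are in the appendices.

## II. System Model

As in [1], $\mathcal N_g$ is the set of groups and $\mathcal N_i$ is the set of clients of group $i$. Group $i$ has weight $p_i=|\mathcal N_i|/\sum_j|\mathcal N_j|$. Every client holds finitely many labeled samples.

A model $x\in\mathbb R^d$ gives a score $\Phi_y(x;\xi)$ to each class $y$ on a sample $\xi$. If $\xi$ has label $y$, let $\mathcal A_\xi$ be the set of pairs $a=(\xi,y')$ with $y'\ne y$, and put $q_a(x)=\Phi_y(x;\xi)-\Phi_{y'}(x;\xi)$. For a binary classifier with one output, $q_a$ is the label times the output. The cross-entropy loss is

$$F(x;\xi)=\log\Big(1+\sum_{a\in\mathcal A_\xi}e^{-q_a(x)}\Big).$$

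Averaging over a client's samples and then over the clients of group $i$ gives $f_i$. The global loss is $f=\sum_ip_if_i$. With $\mathcal A=\bigcup_\xi\mathcal A_\xi$, the *margin* on the pooled data is $m(x)=\min_{a\in\mathcal A}q_a(x)$. Note that $f(x)\le|\mathcal A|e^{-m(x)}$.

Global round $u\ge1$ has its own sync time $S_u\ge0$, and every LPS starts it from $x_i^{u,0}=x^{u-1}$. In a local iteration, each client takes an SGD step with learning rate $\alpha$ and the LPS averages the results. Let $\omega_\xi\in[0,1]$ be the weight of sample $\xi$ in the group's combined minibatch, with $\omega_\xi=0$ for samples of other groups. The LPS model then moves from $x$ to

$$x^+=x+\alpha\sum_a\pi_ag_a,\qquad \pi_a=\frac{\omega_\xi e^{-q_a(x)}}{1+\sum_{b\in\mathcal A_\xi}e^{-q_b(x)}}\quad(a\in\mathcal A_\xi),\tag{1}$$

where $g_a\in D_a(x)$ is a generalized gradient of $q_a$, specified in Assumption 2 below.

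Local iteration $l$ takes a random time $\tau_{i,l}^u$. The number of local iterations and the global update are

$$t_i^u=\min\Big\{n\ge1:\sum_{l=1}^n\tau_{i,l}^u\ge S_u\Big\},\qquad x^u=\sum_{i\in\mathcal N_g}p_i\,x_i^{u,t_i^u}.\tag{2}$$

In [1], each group's update is also divided by $t_i^u$. We use the plain average of [2], [3], for the reason given in Remark 5.

We charge one time unit per global aggregation, so $U$ rounds have *system time* $T=\sum_{u\le U}(1+S_u)$. Counting the overshoots in (2) changes $T$ by at most a constant factor with high probability, by the estimates of Appendix B. We define the *clock*

$$W_u=e^{m(x^0)}+\sum_{u'=1}^u(1+S_{u'}),\qquad\lambda_u=\log W_u.\tag{3}$$

The offset $W_0=e^{m(x^0)}$ credits the initial model with the training time that its margin represents.

**Algorithm 1: Delay Sensitive HFL with Variable Sync Times**

1. **Input:** $x^0$, $\alpha$, and $S_1,S_2,\dots$
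2. For $u=1,2,\dots$:
   - The GPS broadcasts $x^{u-1}$.
   - Each group repeats (1) until its accumulated delay reaches $S_u$.
   - The GPS forms $x^u$ by (2).

## III. Main Results

We make the following assumptions.

**Assumption 1.** (*Homogeneous Network*). Each $q_a$ is locally Lipschitz and semialgebraic. For some $L\ge1$, $q_a(cx)=c^Lq_a(x)$ for all $a$, $x$ and $c>0$.

**Assumption 2.** (*Generalized Gradients*). Each $D_a$ is a locally bounded semialgebraic set-valued map with closed graph and nonempty convex values, and $D_a(cx)=c^{L-1}D_a(x)$ for $c>0$. Along every absolutely continuous curve $z$, for almost every $s$,

$$\tfrac{d}{ds}q_a(z(s))=\langle g,\dot z(s)\rangle\quad\text{for all }g\in D_a(z(s)).$$

**Assumption 3.** (*Delays and Sampling*). In each group, the pairs (delay, minibatch weights) are i.i.d. across local iterations and rounds. Different groups are independent and may have different laws. Delays are positive with finite mean, and $\mathbb E\,\omega_\xi>0$ for every sample of the group.

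Assumption 1 holds for bias-free networks of depth $L$ made of dense or convolutional layers, ReLU or leaky ReLU activations, and max or average pooling. Assumption 2 says that $D_a$ is a homogeneous *conservative field* [15]. It holds for the Clarke subdifferential [13]. For the networks just listed, it also holds for the convex hull of the outputs of backpropagation over all choices of subgradients at the kinks [15].

The *normalized margin* is $\bar m(x)=m(x)/\|x\|^L$. Maximizing it amounts to minimizing $\|z\|$ over $\mathcal C=\{z:m(z)\ge1\}$. For $z\in\mathcal C$, let

$$\mathcal G(z)=\Big\{\sum_{a:\,q_a(z)=1}\mu_ag_a:\ \mu_a\ge0,\ g_a\in D_a(z)\Big\}.$$

The set of KKT points, with respect to the fields $D_a$, is $\mathcal K=\{z\in\mathcal C:z\in\mathcal G(z)\}$. It does not depend on the grouping, the weights $p_i$, or the delays. We write $\mathcal C_R=\{z\in\mathcal C:\|z\|\le R\}$.

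Randomness enters the analysis only through the following lemma (the proof is in Appendix B). Let $E_\xi^u$ be $W_0$ plus the sum of $\omega_\xi$ over all local iterations of rounds $1,\dots,u$.

**Lemma 1.** *For every $\delta\in(0,1)$ there is $\kappa\ge1$, depending only on $\delta$ and the laws in Assumption 3, such that for any schedule and any $W_0\ge2$, with probability at least $1-\delta$,*

$$W_u/\kappa\le E_\xi^u\le\kappa W_u\quad\text{for all }u\text{ and }\xi.\tag{4}$$

We now rescale the models and the time:

$$v^u=\lambda_u^{-1/L}x^u,\qquad v_i^{u,l}=\lambda_u^{-1/L}x_i^{u,l},\qquad s_u=\tfrac1L\log(\lambda_u/\lambda_0).$$

Round $u$ first shrinks $v^{u-1}$ by the factor $e^{-(s_u-s_{u-1})}$. By homogeneity, each local iteration then has the form

$$v^+=v+\sum_a\mu_ag_a,\qquad g_a\in D_a(v),\quad\mu_a=\alpha\lambda_u^{1-2/L}\pi_a.\tag{5}$$

We call the $\mu_a$ *masses*. Let $\mathcal M_u$ be the sum of all masses in rounds $1,\dots,u$, with those of group $i$ weighted by $p_i$. Put $v(s)=v^u$ and $\mathcal M(s)=\mathcal M_u$ for $s\in[s_u,s_{u+1})$.

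Fix $\kappa$, and let $\eta\in(0,1)$. A sample path is *$\eta$-regular from round $u_0$* if (4) holds, $\lambda_{u_0}\ge\eta^{-2}$, and $\lambda_u\le(1+\eta)\lambda_{u-1}$ for all $u>u_0$. The next two lemmas are deterministic (the proofs are in Appendices C and D). The first bounds the deviation of the local and global models, however many local iterations are run.

**Lemma 2.** *For every $z\in\mathcal C$ there are $\rho_z>0$ and a function $e_z(\eta)\to0$ as $\eta\to0$ such that the following holds for all small enough $\eta$. Suppose a path is $\eta$-regular from round $u_1$, $\|v^{u_1}-z\|\le\rho_z$, and $0\le s_{u_2}-s_{u_1}\le\rho_z$. Put*

$$\beta=3\|v^{u_1}-z\|+6\|z\|(s_{u_2}-s_{u_1})+e_z(\eta).$$

*Then all rescaled local and global models of rounds $u_1+1,\dots,u_2$ are within $\beta$ of $z$, and $\mathcal M_{u_2}-\mathcal M_{u_1}\le4\|z\|\beta$.*

**Remark 1.** The radius $\rho_z$ can be arbitrarily small near a kink of the network. The coefficients in $\beta$ depend only on $\|z\|$, and this uniformity is enough.

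A *margin flow* is an absolutely continuous curve $z$ in $\mathcal C$ with $\dot z+z\in\mathcal G(z)$ almost everywhere.

**Lemma 3.** *For every $R$ there is $\rho\in(0,1/L]$ such that, for every $\epsilon'>0$ and all small enough $\eta$, the following hold on every path that is $\eta$-regular from $u_0$ and for every $s\ge s_{u_0}$.*

1. *If $\mathrm{dist}(v(s),\mathcal C_R)\le\rho$, then $v$ is uniformly within $\epsilon'$ of a margin flow on $[s+\rho,s+2\rho]$.*
2. *If $v(s)\in\mathcal C_R$, the same is true on $[s,s+\rho]$.*

These lemmas lead to our main theorem (the proof is in Appendix E).

**Theorem 1 (Global Convergence with Growing Sync Times).** *Let Assumptions 1–3 hold and fix any $\alpha>0$. For every $\gamma>0$ and $\epsilon,\delta\in(0,1)$ there are $\eta\in(0,1)$ and $B<\infty$ with the following property. Suppose that*

$$\bar m(x^0)\ge\gamma,\qquad m(x^0)\ge\eta^{-2},\tag{6}$$

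*and that the sync times satisfy*

$$W_u\le W_{u-1}^{1+\eta}\quad\text{for all }u\ge1.\tag{7}$$

*Then, with probability at least $1-\delta$, all of the following hold.*

*(a) For all $u$, $m(x^u)\ge(1-\epsilon)\log W_u$ and $\bar m(x^u)\ge(1-\epsilon)\bar m(x^0)$.*

*(b) $\mathrm{dist}(v^u,\mathcal K)\le\epsilon$, except when $\log\log W_u$ lies in a (random) union of at most $B$ intervals of unit length.*

*(c) If also $\log W_u/\log W_{u-1}\to1$, then $\mathrm{dist}(v^u,\mathcal K)\to0$. In particular, every limit point of $x^u/\|x^u\|$ is the direction of a KKT point of the pooled problem.*

**Remark 2.** Condition (6) is a late-phase assumption of the kind used in [7], [8]. Any model with positive margin satisfies it, with $\gamma$ equal to its normalized margin, after multiplication by a large constant. This does not change its predictions. That the averaged models continue to fit the data is part of the conclusion.

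**Remark 3.** The constants $\eta$ and $B$ come from compactness and are not explicit. However, under (6), any schedule with $1+S_u\le W_{u-1}$ satisfies both (7) and the condition in (c), whatever the value of $\eta$.

**Remark 4.** Let $S$ be fixed and $x^0$ arbitrary. Consider the event that $m(x^u)\to\infty$ along a subsequence on which $\bar m(x^u)$ is bounded away from zero. Almost surely on this event, all limit directions are KKT directions. To see this, restart the process at the first round at which (6) holds and $e^{m(x^u)}\ge1+S$. Apply Theorem 1, and let $\delta$ and then $\gamma$ tend to zero.

We next show that a restriction like (7) is needed even to keep the data fitted (the proof is in Appendix F).

**Theorem 2 (Lower Bound for All Schedules).** *Consider two groups, each with one client holding one positively labeled sample $\xi_i\in\mathbb R^2$. Let $0<\alpha\le1$, let the delays satisfy Assumption 3, and take the derivative of $[\cdot]_+$ at $0$ to be $0$. In both instances below, once $m(x^u)=0$, all later global models have margin $0$ and loss at least $\frac12\log2$. Moreover, for every $\delta\in(0,1)$, all large enough $\lambda_0=m(x^0)$, and any schedule, the following hold with probability at least $1-\delta$.*

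*(a) (One ReLU.) Let $q_i(x)=[\langle\xi_i,x\rangle]_+$, with $\xi_1=(\gamma,0)$, $\xi_2=(-\frac12,\frac12)$ and $0<\gamma\le\frac1{16}$. Let $x^0=\lambda_0(\frac1\gamma,\frac1\gamma+2)$, so that $\bar m(x^0)\ge\gamma/2$. If $m(x^U)>0$, then*

$$W_u<W_{u-1}^{1+8\gamma}\quad\text{for all }1\le u\le U.$$

*(b) (Two trained layers.) Let $x=(w,b)$ and $q_i(x)=b\,[\langle\xi_i,w\rangle]_+$, with $\xi_1=(10^{-4},0)$ and $\xi_2=(-\frac12,\frac{\sqrt3}2)$. Let the initial output weight be at least $1$. If $m(x^U)>0$, then*

$$\log W_u\le10^{7u}\max\{\lambda_0,\|x^0\|^2\}\quad\text{for all }u\le U.$$

Part (a) shows that no single $\eta$ in Theorem 1 works for all datasets. The failure has no counterpart for linear models with a fixed number of local steps, where the loss always tends to zero [10].

**Remark 5.** The division by $t_i^u$ in [1] is meant to prevent fast groups from biasing the model. Theorem 1(c) shows that, in our regime, the limit satisfies the pooled KKT conditions without it. The division would also remove the savings. In instance (a) it gives $e^{m(x^U)}\le W_0+2U$ for every schedule (see Appendix F), so a margin of $(1-\epsilon)\log T$ would take $\Omega(T^{1-\epsilon})$ rounds.

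The two theorems determine the worst-case number of global rounds (the proof is in Appendix G).

**Corollary 1 (Number of Global Rounds).** *In the setting of Theorem 1, fix $x^0$ satisfying (6), and let $T\to\infty$ with everything else fixed.*

1. *There is a schedule with system time $T$ and $U=O(\log\log T)$ rounds such that, with probability at least $1-\delta$, $f(x^U)\le|\mathcal A|T^{-1+\epsilon}$, $\bar m(x^U)\ge(1-\epsilon)\bar m(x^0)$, and $\mathrm{dist}(v^u,\mathcal K)\le\epsilon$ for all but $O(1)$ rounds.*
2. *For any nondecreasing $\psi\ge1$ with $\psi(T)\to\infty$, there is an infinite schedule that completes $O(\psi(T)\log\log T)$ rounds by time $T$ and has $\mathrm{dist}(v^u,\mathcal K)\to0$ with probability at least $1-\delta$.*
3. *On the instances of Theorem 2, every schedule with system time $T$ and $\mathbb P(m(x^U)>0)>\delta$ has $U=\Omega(\log\log T)$. If its sync times are constant or nonincreasing, then $U=\Omega(T)$.*

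## IV. Conclusion

HFL with variable sync times has been analyzed for homogeneous networks that already fit their data with a large margin. The sync time can grow doubly exponentially while the global model retains, approximately, the margin-maximizing behavior of centralized training. In the worst case, $\Theta(\log\log T)$ global rounds are necessary and sufficient for Algorithm 1.

The lower bound applies to all schedules of this algorithm and does not cover other aggregation rules. The upper bound gives convergence to the KKT set, and the limit need not be the point that centralized SGD selects. Explicit values of $\eta$, and the choice of sync times before the data are fitted, remain open.

## Appendix A: Preliminaries

We use two published facts.

- *Semismoothness* ([16]; see [17] for the Clarke subdifferential). Under Assumptions 1 and 2, for each fixed $z$,
$$\sup_{g\in D_a(v)}|q_a(v)-q_a(z)-\langle g,v-z\rangle|=o(\|v-z\|)\quad\text{as }v\to z.\tag{8}$$
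- A semialgebraic set has finitely many connected components, and any two points of a component are joined within it by a continuous semialgebraic path [18]. Such a path is absolutely continuous, since its coordinates are piecewise monotone and $C^1$.

We also need the following consequences of the assumptions.

**(P1)** *$\langle g,x\rangle=Lq_a(x)$ for $g\in D_a(x)$.* Apply the chain rule to $c\mapsto cx$ and use homogeneity.

**(P2)** *$\mathcal G$ has closed graph over $\mathcal C$.* Let $z_j\to z$ and $n_j\to n$, with $n_j\in\mathcal G(z_j)$. By (P1), the multipliers of $n_j$ sum to $\langle n_j,z_j\rangle/L$, so they are bounded. Passing to convergent multipliers and gradients gives $n\in\mathcal G(z)$. Hence each $\mathcal G(z)$ is a closed convex cone, $\mathcal K$ is closed, and $\mathrm{dist}(z,\mathcal G(z))$ is bounded away from zero on compact subsets of $\mathcal C\setminus\mathcal K$.

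**(P3)** *Along an absolutely continuous curve in $\mathcal C$, $\dot z\perp\mathcal G(z)$ almost everywhere.* If $q_a(z(s))=1$, then $q_a\circ z$ has a minimum at $s$. Its derivative there is zero whenever it exists, and the chain rule gives the claim. In particular, a margin flow satisfies

$$\tfrac d{ds}\|z\|^2=-2\|\dot z\|^2\quad\text{almost everywhere}.\tag{9}$$

**(P4)** *The set $\mathcal V=\{\|z\|:z\in\mathcal K\}$ is finite.* The set $\mathcal K$ is semialgebraic by the Tarski–Seidenberg theorem. Along a semialgebraic path in $\mathcal K$, (P3) gives $\langle z,\dot z\rangle=0$. So the norm is constant on each component.

**(P5)** *Given $R,\rho,\epsilon>0$, there is $\Delta(\epsilon)>0$ such that a margin flow in $\mathcal C_R$ of duration $\rho$ loses at least $\Delta(\epsilon)$ in norm if it visits a point at distance at least $\epsilon/2$ from $\mathcal K$.* By (P2), $\|\dot z\|\ge\mathrm{dist}(z,\mathcal G(z))\ge c>0$ wherever $\mathrm{dist}(z,\mathcal K)\ge\epsilon/4$. The curve either stays in this region or travels at least $\epsilon/4$. Its length is therefore at least $\ell=\min\{c\rho,\epsilon/4\}$. By (9) and the Cauchy–Schwarz inequality, $\Delta(\epsilon)=\ell^2/(\rho R)$ works.

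## Appendix B: Proof of Lemma 1

Fix a group and number its local iterations consecutively across rounds, with delays $\tau_j$ and weights $\omega_\xi^j$. Choose $c\in(0,1]$ with $\mathbb P(\tau_1\ge c)>0$. By the strong law of large numbers, there is an almost surely finite $Y\ge1$, defined from this i.i.d. sequence alone, such that for all $n$ and all samples $\xi$ of the group,

$$\sum_{j\le n}\tau_j\le Yn,\qquad1+\#\{j\le n:\tau_j\ge c\}\ge\frac nY,\qquad1+\sum_{j\le n}\omega_\xi^j\ge\frac nY.$$

Let $n_u$ be the number of iterations in the first $u$ rounds. Round $u'$ has at least one iteration and total delay at least $S_{u'}$, so $W_u-W_0\le2Yn_u$. It contains at most $1+S_{u'}/c$ delays of size at least $c$, so $n_u\le Y(1+(W_u-W_0)/c)$. Since $W_0\ge2$,

$$\frac{W_u}{2Y^2}\le W_0-1+\frac{n_u}Y\le E_\xi^u\le W_0+n_u\le\frac{2Y}cW_u.$$

Take $\kappa$ to be a $(1-\delta)$-quantile of the maximum of $2Y^2/c$ over the groups. ∎

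## Appendix C: Proof of Lemma 2

*Step 1: Slack masses are negligible.* Call a mass in (5) *slack* if $q_a(v)>1+2\eta$. For $u>u_1$ we have $\eta\lambda_u\ge\sqrt{\lambda_u}\ge\log\lambda_u$. So, by (1), (4) and $\lambda_u^{1-2/L}\le\lambda_u$, a slack mass of round $u$ satisfies

$$\mu_a\le\alpha\lambda_u\omega_\xi W_u^{-1-2\eta}\le\alpha\omega_\xi W_u^{-1-\eta}\le\alpha\kappa^2\omega_\xi(E_\xi^u)^{-1-\eta}.$$

The weights $\omega_\xi$ of round $u$ sum to $E_\xi^u-E_\xi^{u-1}$. Comparing with an integral,

$$\sum_{u>u_1}(E_\xi^u-E_\xi^{u-1})(E_\xi^u)^{-1-\eta}\le\frac{(E_\xi^{u_1})^{-\eta}}\eta\le\frac{\kappa e^{-1/\eta}}\eta.$$

Hence the sum of all slack masses, over all groups and all rounds after $u_1$, is at most

$$\sigma(\eta)=\alpha\kappa^3|\mathcal A|\,e^{-1/\eta}/\eta,\tag{10}$$

which tends to $0$ with $\eta$.

*Step 2: A tilted distance.* Choose $G$ and $r\in(0,\|z\|]$ such that, for $\|v-z\|\le r$, all $a$, and all $g\in D_a(v)$,

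$$\|g\|\le G,\quad q_a(v)\ge\tfrac34,\quad\langle g,z\rangle\ge\tfrac12,\quad\langle g,v-z\rangle\le q_a(v)-1+\frac{\|v-z\|}{16\|z\|}.\tag{11}$$

The third inequality holds for small $r$ because $\langle g,z\rangle\ge Lq_a(v)-Gr$ by (P1). The fourth follows from (8) and $q_a(z)\ge1$. Define

$$\Psi(v)=\sqrt{\|v-z\|^2+\eta}-\frac{\langle z,v-z\rangle}{2\|z\|}.$$

This function is convex and $\frac32$-Lipschitz, its gradient is $\eta^{-1/2}$-Lipschitz, and

$$\tfrac12\|v-z\|\le\Psi(v)\le\tfrac32\|v-z\|+\sqrt\eta.\tag{12}$$

Consider a step (5) from a point with $\|v-z\|\le r$, and let $\mu=\sum_a\mu_a$. If $\mu_a$ is not slack, then (11) gives

$$\langle\nabla\Psi(v),g_a\rangle\le\frac{2\eta+\|v-z\|/(16\|z\|)}{\sqrt{\|v-z\|^2+\eta}}-\frac1{4\|z\|}\le2\sqrt\eta-\frac3{16\|z\|}.$$

For a slack mass, the same inner product is at most $\frac32G$. The second-order term in the expansion of $\Psi(v^+)$ is at most $G^2\mu^2/(2\sqrt\eta)$. Also $\mu\le\alpha|\mathcal A|\lambda_ue^{-3\lambda_u/4}=o(\sqrt\eta)$, uniformly in $\lambda_u\ge\eta^{-2}$. So for small $\eta$, with a constant $C$ that depends only on $G$ and $\|z\|$,

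$$\Psi(v^+)\le\Psi(v)-\frac\mu{8\|z\|}+C\sum_{a\text{ slack}}\mu_a.\tag{13}$$

*Step 3: Shrinking and averaging.* If $\|v^{u-1}-z\|\le r$, the shrinking step moves $v^{u-1}$ by at most $2\|z\|(s_u-s_{u-1})$. It therefore raises $\Psi$ by at most $3\|z\|(s_u-s_{u-1})$. By convexity, $\Psi(v^u)\le\sum_ip_i\Psi(v_i^{u,t_i^u})$.

Let $\sigma_u\le\sigma(\eta)$ be the total slack mass of rounds $u_1+1,\dots,u$. As long as all previous models are within $r$ of $z$, these facts and (13) give

$$\Psi(v^u)+\frac{\mathcal M_u-\mathcal M_{u_1}}{8\|z\|}\le\Psi(v^{u_1})+3\|z\|(s_u-s_{u_1})+C\sigma_u.\tag{14}$$

The right side also bounds $\Psi$ at each local model of round $u$.

Put $e_z(\eta)=2\sqrt\eta+2C\sigma(\eta)$ and $\rho_z=r/(6+12\|z\|)$. Then $\beta\le r$ for small $\eta$, and the right side of (14) is at most $\beta/2$ for $u\le u_2$. By (12), each new model is within $\beta\le r$ of $z$, so the argument continues by induction through round $u_2$. The bound on the mass follows from (14) and $\Psi\ge0$. ∎

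## Appendix D: Proof of Lemma 3

Cover the compact set $\mathcal C_R$ by finitely many balls with centers $z_k\in\mathcal C_R$ and radii $\rho_{z_k}/2$. Let $\rho=\min\{1/L,\min_k\rho_{z_k}/4\}$.

Suppose that one of the two claims fails for some $\epsilon'$, along a sequence of paths with $\eta_j\to0$. Shift time and mass so that the time in question is $0$ and $\mathcal M_j(0)=0$. We show that a subsequence of $v_j$ converges uniformly to a margin flow on the required interval, which is a contradiction.

*Step 1: A limit exists.* Along a subsequence, $\|v_j(0)-z_k\|\le\rho_{z_k}$ for one fixed $k$. Lemma 2 bounds all local and global models, and $\mathcal M_j$, on $[0,3\rho]$. Hence there is a constant $C$ with the following property. For $0\le s'\le s''\le3\rho$, every rescaled model $v$ of a round with $s_u\in(s',s'']$ satisfies

$$\|v-v_j(s')\|\le C\big(\mathcal M_j(s'')-\mathcal M_j(s')+s''-s'+\eta_j\big).\tag{15}$$

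Here $C$ accounts for the bounds on the models and gradients, and for $1/\min_ip_i$. The same bounds show that the $v_j$ have uniformly bounded variation. By Helly's selection theorem, we may assume that $v_j\to z$ and $\mathcal M_j\to\bar{\mathcal M}$ pointwise on $[0,3\rho]$. Then

$$\|z(s'')-z(s')\|\le C\big(\bar{\mathcal M}(s'')-\bar{\mathcal M}(s')+s''-s'\big).\tag{16}$$

*Step 2: The limit is feasible at continuity points.* Let $\bar{\mathcal M}$ be continuous at $s\in(0,3\rho)$. Suppose that $q_a(z(s))<1-2c$ for some $a\in\mathcal A_\xi$ and $c\in(0,\frac12)$.

Take a small $\theta>0$, and let $u_1+1,\dots,u_2$ be the rounds with $s_u\in(s,s+\theta]$. For large $j$, (15) gives $q_a(v)\le1-c$ at all rescaled local models of these rounds. By (1),

$$\sum_{b\in\mathcal A_\xi}\pi_b\ge\frac{\omega_\xi}{1+e^{q_a(x)}}\ge\frac{\omega_\xi}{2W_{u_2}^{1-c}}.$$

Let $i$ be the group holding $\xi$. Using $\lambda_u^{1-2/L}\ge1/\lambda_{u_2}$ and (4), we get

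$$\mathcal M_j(s+\theta)-\mathcal M_j(s)\ge\frac{\alpha p_i\,(W_{u_2}/\kappa-\kappa W_{u_1})}{2\lambda_{u_2}W_{u_2}^{1-c}}.$$

As $j\to\infty$, we have $\lambda_{u_1}\to\infty$ and $\lambda_{u_2}/\lambda_{u_1}\to e^{L\theta}>1$. So the right side diverges, contradicting Step 1. Thus $z(s)\in\mathcal C$.

*Step 3: The limit has no jumps.* Let $s\in(0,3\rho)$. Continuity points of $\bar{\mathcal M}$ are dense and $\mathcal C$ is closed, so the left limit $z'=z(s-)$ lies in $\mathcal C$. Apply Lemma 2 with center $z'$ on $[s',s'']$, where $s'<s<s''$ are close to $s$. Letting $j\to\infty$ and then $s'\uparrow s$ gives

$$\bar{\mathcal M}(s'')-\bar{\mathcal M}(s-)\le24\|z'\|^2(s''-s).$$

So $\bar{\mathcal M}$ is continuous on $(0,3\rho)$, with upper right derivative bounded by a constant at every point. It is therefore Lipschitz there. By (16), $z$ is Lipschitz too, and it lies in $\mathcal C$ throughout $(0,3\rho)$. If $v_j(0)\in\mathcal C_R$, then Lemma 2 with center $z(0)$ extends these conclusions to $[0,3\rho)$.

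Monotone functions that converge pointwise to a continuous function converge uniformly on compact intervals. With (15), this gives $v_j\to z$ uniformly on $[\rho,2\rho]$, and also on $[0,\rho]$ when $v_j(0)\in\mathcal C_R$.

*Step 4: The limit is a margin flow.* Let $z$ be differentiable at $s\in(0,3\rho)$. Summing over the rounds with $s_u\in(s,s+\theta]$,

$$v_j(s+\theta)-v_j(s)+\sum_u\big(1-e^{-(s_u-s_{u-1})}\big)v^{u-1}=\sum_{u,i,l,a}p_i\mu_ag_a.$$

The left side tends to $z(s+\theta)-z(s)+\int_s^{s+\theta}z$.

Fix $c>0$. For small $\theta$ and large $j$, all local models in the sum are close to $z(s)$ by (15). If $q_a(z(s))>1$, the masses $\mu_a$ are then slack, and their total tends to $0$ by (10). If $q_a(z(s))=1$, each $g_a$ is within $c$ of $D_a(z(s))$ by upper semicontinuity. Since $\mathcal G(z(s))$ is a convex cone,

$$\mathrm{dist}\Big(z(s+\theta)-z(s)+\int_s^{s+\theta}z,\ \mathcal G(z(s))\Big)\le c\big(\bar{\mathcal M}(s+\theta)-\bar{\mathcal M}(s)\big).$$

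Divide by $\theta$, let $\theta\to0$, and then let $c\to0$. Because $\bar{\mathcal M}$ is Lipschitz and the cone is closed, $\dot z(s)+z(s)\in\mathcal G(z(s))$. ∎

## Appendix E: Proof of Theorem 1

Take $\kappa$ from Lemma 1 and work on the event (4). By (6) and (7), the path is $\eta$-regular from round $0$. Put $R_0=\gamma^{-1/L}$ and $R=R_0+1$. Then $m(v^0)=1$ and $\|v^0\|=\bar m(x^0)^{-1/L}\le R_0$.

Take $\rho$ from Lemma 3, $J=|\mathcal V|$ from (P4), and $\Delta(\cdot)$ from (P5). For $\epsilon_0\in(0,\frac12]$, set

$$\epsilon_1=\frac{\min\{\epsilon_0,\Delta(\epsilon_0)\}}{8J+4},\qquad\epsilon'=\tfrac12\min\{\epsilon_1,\Delta(\epsilon_1),\rho\}.$$

Choose $\eta$ so that Lemma 3 holds with this $\epsilon'$.

Let $I_k=[k\rho,(k+1)\rho]$ and $r_k=\|v(k\rho)\|$. Call $I_k$ *tracked* if $v$ is within $\epsilon'$ of a margin flow in $\mathcal C_R$ on $I_k$. Call it *$c$-bad* if $\mathrm{dist}(v(s),\mathcal K)\ge c$ for some $s\in I_k$. On a tracked interval, (9) and (P5) give:

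- $\|v(s)\|\le r_k+\epsilon_1$ for all $s\in I_k$;
- $r_{k+1}\le r_k$ if $I_k$ is $\epsilon_1$-bad;
- $r_{k+1}\le r_k-\Delta(\epsilon_0)+\epsilon_1$ if $I_k$ is $\epsilon_0$-bad.

Let $\varphi(r)$ be the Lebesgue measure of $\{r'\in[0,r]:\mathrm{dist}(r',\mathcal V)>2\epsilon_1\}$. This function is nondecreasing, and $r-4J\epsilon_1\le\varphi(r)\le r$.

If a tracked $I_k$ is not $\epsilon_1$-bad, then $r_k$ is within $\epsilon_1$ of $\mathcal V$, so $\varphi$ is constant on $[r_k,r_k+\epsilon_1]$. Together with the three bounds above, this shows that every tracked interval satisfies

$$\varphi(r_{k+1})\le\varphi(r_k)-\tfrac12\Delta(\epsilon_0)\,\mathbf 1\{I_k\text{ is }\epsilon_0\text{-bad}\}.\tag{17}$$

We claim that all intervals are tracked. This holds for $I_0$ by Lemma 3(2) and (9). Suppose it holds for $I_0,\dots,I_k$. Then $\mathrm{dist}(v(k\rho),\mathcal C_R)\le\rho$, so Lemma 3(1) supplies a margin flow within $\epsilon'$ of $v$ on $I_{k+1}$. By (17), $r_{k+1}\le r_0+4J\epsilon_1$. The flow therefore starts in $\mathcal C_R$, and it stays there by (9). This proves the claim.

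It follows that, for all $s$,

$$\mathrm{dist}(v(s),\mathcal C_R)\le\epsilon'\le\epsilon_0,\qquad\|v(s)\|\le\|v^0\|+\epsilon_0.\tag{18}$$

The function $m$ is Lipschitz on bounded sets, and $\|v^0\|\ge\mathrm{dist}(0,\mathcal C)>0$. So for small enough $\epsilon_0\le\epsilon$, (18) gives $m(v^u)\ge1-\epsilon$ and $\bar m(v^u)\ge(1-\epsilon)\bar m(v^0)$. By homogeneity, this is (a).

By (17), at most $B=2R_0/\Delta(\epsilon_0)$ intervals are $\epsilon_0$-bad. Each has length $L\rho\le1$ on the scale of $\log\lambda_u$. This is (b).

For (c), the path is $\eta'$-regular from some round on, for every $\eta'\in(0,1)$. Take any $\tilde\epsilon_0\in(0,\epsilon_0)$, and define $\tilde\epsilon_1$, $\tilde\epsilon'$ and $\tilde\varphi$ from it as above. By (18) and Lemma 3(1), all late intervals are tracked with accuracy $\tilde\epsilon'$. Applying (17) to $\tilde\varphi$ shows that only finitely many intervals are $\tilde\epsilon_0$-bad. Hence $\mathrm{dist}(v^u,\mathcal K)\to0$. The statement about directions follows because $(v^u)$ is bounded, $\mathcal K$ is closed, and $0\notin\mathcal K$. ∎

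## Appendix F: Proof of Theorem 2

Work on the event (4). Each group has one sample, so $t_i^u=E_{\xi_i}^u-E_{\xi_i}^{u-1}$. Thus

$$t_i^u\le\kappa W_u,\qquad\text{and}\qquad t_i^u\ge\frac{W_u}{2\kappa}\ \text{ if }W_u\ge2\kappa^2W_{u-1}.\tag{19}$$

*Part (a).* Put $r_i^u=\langle\xi_i,x^u\rangle$. Group $i$ moves the model only along $\xi_i$. If it raises $\langle\xi_i,x\rangle$ by $\Delta_i\ge0$ in round $u$, then

$$r_1^u=r_1^{u-1}+\frac{\Delta_1}2-\frac{\gamma\Delta_2}2,\qquad r_2^u=r_2^{u-1}+\frac{\Delta_2}2-\frac{\Delta_1}{4\gamma}.$$

If $r_i^{u-1}\le0$, then $\Delta_i=0$ and $r_i^u\le0$. A zero margin is therefore permanent, and it forces $f\ge\frac12\log2$.

For $r>0$, a local step is $r\mapsto r+\alpha\|\xi_i\|^2/(1+e^r)$. It raises $e^r$ by at least $\alpha\|\xi_i\|^2/2$ and by at most $2$. By induction,

$$e^{r_i^u}\le e^{r_i^{u-1}+\Delta_i}\le2E_{\xi_i}^u\le2\kappa W_u.\tag{20}$$

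Let $c_0=\log(8\kappa^2/(\alpha\gamma^2))$ and $\lambda_0\ge c_0/\gamma$. Suppose that $m(x^{u-1})>0$ and $h=\lambda_u-\lambda_{u-1}\ge8\gamma\lambda_{u-1}$. Then $h\ge8c_0$, so (19) gives $e^{r_1^{u-1}+\Delta_1}\ge\alpha\gamma^2W_u/(4\kappa)$. Since $e^{r_1^{u-1}}\le2\kappa W_{u-1}$, we get $\Delta_1\ge h-c_0$. By (20),

$$r_2^u\le\lambda_{u-1}+h+c_0-\frac{h-c_0}{4\gamma}\le-\frac{\lambda_{u-1}}2+c_0+\frac{c_0}{4\gamma}<0.$$

This proves (a).

For Remark 5, note that the steps of a local run decrease in size. Hence $\Delta_i/t_i^u$ is at most the first step, and a round with the division raises $e^{r_i}$ by at most $2$.

*Part (b).* Put $r_i=\langle\xi_i,w\rangle/\|\xi_i\|$, and let $\Delta_i\ge0$ be the increase of $r_i$ during the local run of group $i$. For $r=r_i>0$, a local step is

$$(r,b)\mapsto(r+cb,\ b+cr),\qquad c=\frac{\alpha\|\xi_i\|}{1+e^q}\le\frac12,\quad q=\|\xi_i\|rb.$$

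For $r_i\le0$ the group does not move. Hence $b\ge1$ at all times. The samples form an angle of $2\pi/3$, so

$$r_2^u=r_2^{u-1}+\frac{\Delta_2}2-\frac{\Delta_1}4,$$

and symmetrically for $r_1$. A zero margin is again permanent.

Let $\Lambda_u=\max\{\lambda_u,\|x^u\|^2\}$, and suppose that $m(x^{u-1})>0$. In a local run of round $u$, each step increases $q$, multiplies $y=r+b$ by $1+c$, and multiplies $r-b$ by $1-c$. Thus $|r-b|\le\sqrt{\Lambda_{u-1}}$ throughout, and

$$y^2=(r-b)^2+4q/\|\xi_i\|.$$

Initially $y^2\le2\Lambda_{u-1}$. A step taken with $q<2\lambda_u$ ends with $y\le\frac32\sqrt{\Lambda_{u-1}+8\lambda_u/\|\xi_i\|}$. For $\lambda_0\ge\log\kappa$ there are at most $e^{2\lambda_u}$ steps, so those taken with $q\ge2\lambda_u$ multiply $y$ by at most $e$ in total. Therefore

$$y\le5\sqrt{2\Lambda_{u-1}+8\lambda_u/\|\xi_i\|}\tag{21}$$

throughout the run. There are two cases.

If $\lambda_u<2\Lambda_{u-1}$, each local model moves by at most the final value of $y$. Then (21) gives $\Lambda_u\le10^7\Lambda_{u-1}$.

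If $\lambda_u\ge2\Lambda_{u-1}$, then $W_u\ge W_{u-1}^2$, and (19) gives $t_1^u\ge W_u/(2\kappa)$ for large $\lambda_0$. Suppose group 1 kept $q\le\lambda_u/2$ during its run. Since $y\ge1$ initially, it would end with

$$y\ge t_1^u\cdot\frac{10^{-4}\alpha}{2\sqrt{W_u}}\ge\frac{10^{-4}\alpha}{4\kappa}\,e^{\lambda_u/2}.$$

For large $\lambda_0$ this contradicts (21), whose right side is $O(\sqrt{\lambda_u})$. So group 1 ends with $rb\ge5000\lambda_u$, and hence with $\max\{r,b\}\ge70\sqrt{\lambda_u}$. Both $|r-b|$ and $r_1^{u-1}$ are at most $\sqrt{\lambda_u}$, which gives $\Delta_1\ge68\sqrt{\lambda_u}$. For group 2, (21) gives $r_2^{u-1}+\Delta_2\le15\sqrt{\lambda_u}$. Thus

$$r_2^u\le15\sqrt{\lambda_u}-17\sqrt{\lambda_u}<0.$$

If $m(x^U)>0$, only the first case can occur up to round $U$. Hence $\lambda_u\le\Lambda_u\le10^{7u}\Lambda_0$ for all $u\le U$. ∎

## Appendix G: Proof of Corollary 1

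For the first claim, put

$$\lambda=\log(W_0+T),\qquad U=\Big\lceil\frac{\log(\lambda/\lambda_0)}{\log(1+\eta)}\Big\rceil,\qquad\lambda_u=\lambda_0(\lambda/\lambda_0)^{u/U}.$$

For large $T$, the common ratio $\lambda_u/\lambda_{u-1}$ lies in $[1+\eta/2,1+\eta]$. By (6), $S_u=W_u-W_{u-1}-1\ge0$, so this is a valid schedule and it satisfies (7). The bounds on the loss and the normalized margin follow from Theorem 1(a). A unit interval contains $O(1/\eta)$ of the values $\log\lambda_u$, so Theorem 1(b) leaves $O(B/\eta)$ exceptional rounds.

For the second claim, set $W_u=W_{u-1}^{1+\eta_u}$, where

$$\eta_u=\max\Big\{\frac1{\lambda_{u-1}},\ \min\Big\{\eta,\frac1{\psi(W_{u-1}-W_0)}\Big\}\Big\}.$$

Then $W_u\ge eW_{u-1}$, $\eta_u\le\eta$ and $\eta_u\to0$, so Theorem 1(c) applies. Each round completed by time $T$ raises $\log\lambda_u$ by at least $\frac12\min\{\eta,1/\psi(T)\}$, which gives the count.

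For the third claim, the conclusion of Theorem 2 holds with positive probability. Since it concerns only the deterministic schedule, it holds surely. As $\lambda_U\ge\log T$, we get

$$U\ge\frac1{8\gamma}\log\frac{\log T}{\lambda_0}\ \text{ in case (a)},\qquad U\ge\frac1{17}\log\frac{\log T}{\Lambda_0}\ \text{ in case (b)}.$$

In both cases $W_1$ is bounded independently of $T$. For nonincreasing sync times, $T\le U(1+S_1)\le UW_1$, so $U=\Omega(T)$. ∎

## References

[1] A. Ali and A. Arafa, "Delay sensitive hierarchical federated learning with stochastic local updates," arXiv:2302.04851, 2023.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

[3] L. Liu, J. Zhang, S. H. Song, and K. B. Letaief, "Client-edge-cloud hierarchical federated learning," in *Proc. IEEE ICC*, 2020.

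[4] A. Spiridonoff, A. Olshevsky, and I. Ch. Paschalidis, "Local SGD with a communication overhead depending only on the number of workers," arXiv:2006.02582, 2020.

[5] F. Haddadpour, M. M. Kamani, M. Mahdavi, and V. R. Cadambe, "Local SGD with periodic averaging: Tighter analysis and adaptive synchronization," in *Proc. NeurIPS*, 2019.

[6] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro, "The implicit bias of gradient descent on separable data," *J. Mach. Learn. Res.*, vol. 19, 2018.

[7] K. Lyu and J. Li, "Gradient descent maximizes the margin of homogeneous neural networks," in *Proc. ICLR*, 2020.

[8] S. Schechtman and N. Schreuder, "The late-stage training dynamics of (stochastic) subgradient descent on homogeneous neural networks," arXiv:2502.05668, 2025.

[9] H. Zhu, H. Vardhan, and A. Mazumdar, "Effectiveness of distributed gradient descent with local steps for overparameterized models," arXiv:2412.07971, 2024.

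[10] M. Crawshaw, B. Woodworth, and M. Liu, "Constant stepsize local GD for logistic regression: Acceleration by instability," in *Proc. ICML*, 2025.

[11] I. Evron, E. Moroshko, G. Buzaglo, M. Khriesh, B. Marjieh, N. Srebro, and D. Soudry, "Continual learning in linear classification on separable data," in *Proc. ICML*, 2023.

[12] M. Benaïm, J. Hofbauer, and S. Sorin, "Stochastic approximations and differential inclusions," *SIAM J. Control Optim.*, vol. 44, 2005.

[13] D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee, "Stochastic subgradient method converges on tame functions," *Found. Comput. Math.*, vol. 20, 2020.

[14] C. Josz and L. Lai, "Global stability of first-order methods for coercive tame functions," *Math. Program.*, 2024.

[15] J. Bolte and E. Pauwels, "Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning," *Math. Program.*, vol. 188, 2021.

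[16] D. Davis and D. Drusvyatskiy, "Conservative and semismooth derivatives are equivalent for semialgebraic maps," *Set-Valued Var. Anal.*, vol. 30, 2022.

[17] J. Bolte, A. Daniilidis, and A. Lewis, "Tame functions are semismooth," *Math. Program.*, vol. 117, 2009.

[18] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.
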